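# Inertial Forward-Backward Algorithms with Backtracking beyond Lipschitz Continuity: Failure of FISTA, a Sharp Threshold and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of two convex functions in a Hilbert space, one of which has a uniformly continuous gradient. We use inertial forward-backward algorithms with standard backtracking, in which step sizes never increase. We prove that this linesearch does not allow the Lipschitz modulus in the theory of FISTA to be replaced by any weaker one. For every non-Lipschitz modulus of continuity $\omega$ and all linesearch parameters, there is an $\ell_1$-regularized problem in $\mathbb R^2$, with gradient modulus $\omega$ and a unique minimizer, on which FISTA returns infinitely often to almost its initial objective value. For such moduli, the inertial weights $(k-1)/(k+a)$ give weak convergence on all solvable problems exactly when $a>2$. Even then, the values can converge more slowly than any prescribed rate. In contrast, for $a\ge2$ the best of the first $k$ iterates has worst-case error of exact order $\omega(k^{-2})$, compared with $\omega(k^{-1})$ without inertia.

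*2020 Mathematics Subject Classification.* 90C25, 65K10, 90C60.

*Key words and phrases.* forward-backward algorithm, FISTA, linesearch, inertial technique, uniformly continuous gradient, counterexample.

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem

$$\min_{x\in H}\ h(x):=h_1(x)+h_2(x), \tag{1.1}$$

which is the inner level of the convex bi-level problem studied by Suantai and Thongsri [17]. Its solution set $X^*$ is assumed to be nonempty, and $h^*$ denotes its optimal value. The standing hypotheses are:

**(AI)** $h_1:H\to\mathbb R$ is convex and differentiable, and $\nabla h_1$ is uniformly continuous.

**(AII)** $h_2:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Under (AI), some modulus satisfies

$$\|\nabla h_1(x)-\nabla h_1(y)\|\le\omega(\|x-y\|)\qquad\text{for all }x,y\in H. \tag{1.2}$$

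We write $\mathcal P(\omega)$ for the class of such problems satisfying (1.2), over all real Hilbert spaces. The quotient $\omega(s)/s$ is nonincreasing. We call $\omega$ *Lipschitz* if this quotient is bounded, and *non-Lipschitz* otherwise.

The basic tool for (1.1) is the forward-backward operator [11]

$$FB_\alpha(y)=\operatorname{prox}_{\alpha h_2}(y-\alpha\nabla h_1(y)).$$

When no Lipschitz constant is available, a linesearch selects $\alpha$. Put $x=FB_\alpha(y)$ and $D(x,y)=h_1(x)-h_1(y)-\langle\nabla h_1(y),x-y\rangle$. Beck and Teboulle [4] accept $\alpha$ if

$$D(x,y)\le\frac1{2\alpha}\|x-y\|^2. \tag{V}$$

Bello Cruz and Nghia [5] accept $\alpha$ if

$$\alpha\|\nabla h_1(x)-\nabla h_1(y)\|\le\delta\|x-y\|. \tag{G}$$

We allow $\delta\in(0,1/2]$, and set $\delta=1/2$ when (V) is used. Combining either test with inertia gives the following algorithm.

> **Algorithm 1** (inertial forward-backward algorithm with standard backtracking)
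>
> (1) **Input:** $x_{-1}=x_0\in H$, $\alpha_0=\sigma>0$, $\theta\in(0,1)$, $\{\beta_k\}\subset[0,1]$, and one of the tests (V), (G).
>
> (2) **For** $k\ge1$, set $y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2})$.
>
> (3) Let $\alpha_k$ be the largest of $\alpha_{k-1},\theta\alpha_{k-1},\theta^2\alpha_{k-1},\dots$ that passes the test at $y_k$.
>
> (4) Set $x_k=FB_{\alpha_k}(y_k)$.

Throughout, $\Delta_k=h(x_k)-h^*$. The usual weights are $\beta_1=0$ and $\beta_{k+1}=(t_k-1)/t_{k+1}$, where

$$t_1=1,\quad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad\text{or}\qquad t_k=\frac{k+a-1}{a}\quad(a>0). \tag{1.3}$$

We assign the value $a=2$ to the first rule, so that $t_{k+1}-t_k\to1/a$ in both cases. The first rule with (V) is FISTA with backtracking [4]. With (G) and a real-valued $h_2$, it is the accelerated method of [5]. The second rule is that of Chambolle and Dossal [8].

For Lipschitz gradients and $a\ge2$, one has $\Delta_k=O(k^{-2})$. Weak convergence of the iterates was proved in [8] for $a>2$. The case $a=2$ was settled recently by Jang and Ryu [9] and by Boţ, Fadili and Nguyen [6].

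Without inertia, a linesearch makes Lipschitz continuity unnecessary [5, 14]. This has led to many methods that combine linesearches and inertia under (AI). Two-step linesearches were introduced in [10, 16], and Suantai and Thongsri [17] combined one of them with FISTA weights and a viscosity step. Their algorithm truncates the weights so that inertia becomes a vanishing perturbation. The $O(k^{-2})$ estimate in [5] keeps the full weights, but assumes $\inf_k\alpha_k>0$.

These works leave open whether a linesearch also removes the Lipschitz assumption from the accelerated method itself. We answer this question for Algorithm 1, with either test.

1. **FISTA fails for every non-Lipschitz modulus** (Theorem 3.1). For $a=2$ and any $\varepsilon\in(0,1)$, there is a problem in $\mathcal P(\omega)$, on $\mathbb R^2$ with $h_2=\|\cdot\|_1$, for which $\limsup_k\Delta_k\ge(1-\varepsilon)\Delta_0>0$. For $a<2$, the iterates can be unbounded.
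2. **The threshold is $a>2$** (Theorem 3.2). In that range, the iterates converge weakly under (AI) and (AII) alone.
3. **The last iterate has no guaranteed rate** (Theorem 3.1). This holds for every non-Lipschitz modulus, for all the rules (1.3), and even for any constant weight $\beta\in(0,1)$.
4. **The best iterate is still accelerated** (Theorem 3.3). Its worst-case error has exact order $\omega(k^{-2})$ for $a\ge2$, against $\omega(k^{-1})$ without inertia.

Recent counterexamples show that FISTA need not converge in norm [18] and that subcritical Nesterov trajectories need not converge [19]. Both concern Lipschitz gradients, for which the objective values do converge. Here the values themselves fail to converge. Our construction starts from the function $|u|$, whose borderline role for Nesterov's dynamics is known from [15, 1]. The new ingredient is to make the linesearch collapse the step size exactly when the iterate crosses the kink.

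Two limits of scope should be noted. First, the counterexample depends on the parameters of Algorithm 1. It does not apply to Algorithm 7 of [17], which truncates the inertia and starts each linesearch from $\sigma$. Second, our rates describe the classical tests. For $\nu$-Hölder gradients, Nesterov's universal method [12] uses an accuracy-dependent test and attains the better order $k^{-(1+3\nu)/2}$.

Section 2 collects the estimates we need. Section 3 proves the main results. Section 4 applies them to two-step linesearches and Hölder gradients, and Section 5 concludes.

## 2. Preliminaries

Convexity gives $0\le D(x,y)\le\langle\nabla h_1(x)-\nabla h_1(y),x-y\rangle$, so (G) implies (V). Thus, with either test, an accepted step satisfies (V) and a rejected step violates (G). The next lemma is standard; compare [4, 5].

**Lemma 2.1.** *Let $y\in H$ and $d(\alpha)=\|FB_\alpha(y)-y\|$.*

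(i) *The function $d(\alpha)$ is nondecreasing, and $d(\alpha)/\alpha$ is nonincreasing.*

(ii) *Every sufficiently small $\alpha$ is accepted.*

(iii) *If $\alpha$ is accepted and $x=FB_\alpha(y)$, then for every $p\in\operatorname{dom}h_2$,*

$$2\alpha\,[h(x)-h(p)+D(p,y)]\le\|y-p\|^2-\|x-p\|^2. \tag{2.1}$$

*Proof.* Monotonicity of $\partial h_2$ and the Cauchy–Schwarz inequality give

$$\Big(\frac{d(\alpha)}{\alpha}-\frac{d(\alpha')}{\alpha'}\Big)\big(d(\alpha')-d(\alpha)\big)\ge0,$$

which implies (i).

If $\alpha\le\sigma$ is rejected, then $0<\delta d(\alpha)<\alpha\omega(d(\alpha))$. By (i),

$$0<\delta d(\sigma)/\sigma<\omega(d(\alpha))\le\omega\big(\alpha\,\omega(d(\sigma))/\delta\big).$$

This is impossible for small $\alpha$, proving (ii).

Finally, $x$ minimizes the $1/\alpha$-strongly convex function $m(p)=h(p)-D(p,y)+\|p-y\|^2/(2\alpha)$, and (V) says that $m(x)\ge h(x)$. Hence $m(p)\ge h(x)+\|p-x\|^2/(2\alpha)$, which is (2.1). □

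A reduction to a small step size certifies that the new iterate is nearly optimal.

**Lemma 2.2.** *Suppose that $\alpha$ is accepted and $\alpha/\theta$ is rejected at $y$. If $s>0$ and $\alpha\le\delta\theta s/\omega(s)$, then for every $x^*\in X^*$,*

$$h(FB_\alpha(y))-h^*\le\frac{\|y-x^*\|}{\delta\theta}\,\omega(s).$$

*Proof.* Put $d=d(\alpha)$ and $d'=d(\alpha/\theta)$. By Lemma 2.1(i) and the rejection, $0<d\le d'$ and

$$\frac{\omega(d)}d\ge\frac{\omega(d')}{d'}>\frac{\delta\theta}\alpha\ge\frac{\omega(s)}s.$$

Therefore $d<s$ and $d/\alpha\le\omega(s)/(\delta\theta)$. The right side of (2.1) with $p=x^*$ is at most $2d\|y-x^*\|$, which gives the result. □

For the rules (1.3), put $z_0=x_0$ and $z_k=x_{k-1}+t_k(x_k-x_{k-1})$. Then

$$x_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_k}{t_k},\qquad y_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{z_{k-1}}{t_k}. \tag{2.2}$$

We use the energy of [4, 8], namely $E_k(p)=2\alpha_kt_k^2\Delta_k+\|z_k-p\|^2$.

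**Lemma 2.3.** *Use (1.3) with $a\ge2$. For $k\ge2$ and $p\in\operatorname{dom}h_2$,*

$$E_k(p)+2\alpha_kt_kD(p,y_k)+2\Big(1-\frac2a\Big)\alpha_{k-1}t_k\Delta_{k-1}\le E_{k-1}(p)+2\alpha_kt_k(h(p)-h^*). \tag{2.3}$$

*If $x^*\in X^*$ and $R=\|x_0-x^*\|$, then $2\alpha_kt_k^2\Delta_k\le R^2$ for $k\ge1$, and all $x_k,y_k,z_k$ lie within distance $R$ of $x^*$.*

*Proof.* Add (2.1) at the points $x_{k-1}$ and $p$, with weights $t_k^2-t_k$ and $t_k$. The right side of (2.1) is affine in the comparison point, so (2.2) gives

$$2\alpha_k\big[t_k^2\Delta_k-(t_k^2-t_k)\Delta_{k-1}-t_k(h(p)-h^*)+t_kD(p,y_k)\big]\le\|z_{k-1}-p\|^2-\|z_k-p\|^2.$$

Now (2.3) follows from $\alpha_k\le\alpha_{k-1}$ and $t_{k-1}^2-t_k^2+t_k\ge(1-2/a)t_k$.

By (2.1), $E_1(x^*)\le R^2$, and hence $E_k(x^*)\le R^2$ for all $k\ge1$. The bounds on $x_k$ and $y_k$ follow from (2.2). □

Our counterexample covers more general weights. Call $\{\beta_k\}\subset[0,1]$ *admissible* if $\beta_k>0$ for all large $k$ and

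$$t_k:=1+\sum_{j>k}\beta_{k+1}\cdots\beta_j<\infty\qquad\text{for all }k. \tag{2.4}$$

This series comes from Attouch and Cabot [2]. It satisfies $t_k-1=\beta_{k+1}t_{k+1}$. An admissible sequence has *index* $a>0$ if $t_{k+1}-t_k\to1/a$.

Every constant weight in $(0,1)$ is admissible. For the rules (1.3), telescoping gives

$$\sum_{j=k+1}^N\beta_{k+1}\cdots\beta_j=(t_k-1)\Big[1-\prod_{j=k+1}^N\Big(1-\frac1{t_j}\Big)\Big]\longrightarrow t_k-1.$$

So these rules are admissible with index $a$, and the two meanings of $t_k$ agree.

## 3. Main results

We begin with the counterexample. An iterate that starts at rest at distance $r$ from the kink of $|u|$ reaches the kink with enough momentum to coast a further distance of about $2r/a$. If the step size collapses at that moment, almost nothing slows it down. We first arrange infinitely many such crossings with prescribed step sizes. We then add a second coordinate that forces the linesearch to choose those step sizes.

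Fix admissible weights. For $r>0$, $|b|<1/2$ and prescribed steps $\alpha_k$, consider the iteration for $|u|+bu$. It starts from $u_{-1}=u_0=r$ and is given by

$$\hat u_k=u_{k-1}+\beta_k(u_{k-1}-u_{k-2}),\qquad
u_k=\begin{cases}\hat u_k-\alpha_k(1+b),&\hat u_k>\alpha_k(1+b),\\ \hat u_k+\alpha_k(1-b),&\hat u_k<-\alpha_k(1-b),\\0,&\text{otherwise.}\end{cases} \tag{3.1}$$

To describe an excursion that begins at time $K$, set $\pi_K=1$, $q_K=0$ and $P_K=Q_K=0$. For $k>K$, set

$$\pi_k=\beta_k\pi_{k-1},\qquad q_k=\beta_kq_{k-1}+1,\qquad P_k=P_{k-1}+\pi_k,\qquad Q_k=Q_{k-1}+q_k.$$

**Lemma 3.1.** *For fixed $K$, the following hold.*

(i) *$P_k\to t_K-1$, $(t_k-1)\pi_k\to0$, $Q_k\to\infty$ and $Q_{k+1}/Q_k\to1$.*

(ii) *If the weights have index $a$, then $(t_k-1)(q_k-1)/(Q_k-1)\to2/a$.*

(iii) *Suppose that $\beta_k>0$ for $k>K$. Let $V,F>0$ and $N\ge K+3$ satisfy $VP_N=F(Q_N-1)$. Then $U_k:=VP_k-FQ_k$ is positive for $K<k<N$, and*

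$$U_{N-1}=VP_N\frac{q_N-1}{Q_N-1}-V\pi_N. \tag{3.2}$$

*Proof.* (i) By (2.4), $\sum_{j>K}\pi_j=t_K-1$, and the tail of this series after $k$ is $(t_k-1)\pi_k$. Since $1\le q_k\le q_{k-1}+1$, we have $Q_k\to\infty$ and, by induction, $Q_k\ge q_k^2/2$. Hence $q_k/Q_k\to0$.

(ii) We have $t_k\sim k/a$ and $k(1-\beta_k)\to a+1$. Consequently,

$$q_k-\frac k{a+2}=\beta_k\Big(q_{k-1}-\frac{k-1}{a+2}\Big)+o(1).$$

Since $0\le\beta_k\le1$, the left side is $o(k)$. Thus $q_k\sim k/(a+2)$ and $Q_k\sim k^2/(2a+4)$, proving (ii).

(iii) Put $I_k=V\pi_k-Fq_k$. For $k>K$,

$$U_k-U_{k-1}=I_k=\beta_kI_{k-1}-F.$$

In particular, once an increment is nonpositive, all later increments are negative. Since $U_N=-F$, we have $U_{N-1}=-\beta_NI_{N-1}$.

If $I_{N-1}\ge0$, all earlier increments are positive, so $U_{N-1}>0$. This contradicts the last identity. Therefore $I_{N-1}<0$ and $U_{N-1}>0$.

Now let $K<k<N$. If $I_k>0$, then $U_k>U_K=0$. Otherwise $U_k\ge U_{N-1}>0$. Finally, $U_{N-1}=-F-I_N$ gives (3.2). □

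**Lemma 3.2.** *Let $\omega$ be non-Lipschitz, let $0<\eta_k\to0$, and let $\mu,\varepsilon\in(0,1)$ and $\kappa\in(0,1/2)$. There exist*

- *parameters $r>2/\varepsilon$ and $|b|<1/2$,*
- *integers $0=k_0<k_1<\cdots$ with $k_{n+1}\ge k_n+3$,*
- *steps $\sigma=\lambda_0>\lambda_1>\cdots$ in the grid $\{\sigma\theta^i:i\ge0\}$,*
- *positive numbers $e_0=1,e_1,e_2,\dots$,*

*such that (3.1), with $\alpha_k=\lambda_n$ for $k_n\le k<k_{n+1}$, satisfies* (a) *for $n\ge0$ and* (b)–(e) *for $n\ge1$:*

(a) *$(-1)^nu_k>0$ for $k_n<k<k_{n+1}$.*

(b) *$|\hat u_{k_n}|<\kappa\lambda_ne_n$.*

(c) *$\lambda_n\le\mu\,\beta_{k_n}\beta_{k_n+1}\lambda_{n-1}$.*

(d) *$e_n\le\kappa e_{n-1}$, $\ \sigma e_n\sum_{k=1}^{k_n}t_k\le2^{-n}$, and $e_n\le2^{-n-1}\omega(\lambda_ne_n/\mu)$.*

(e) *Some integer $m_n\in(k_n,k_{n+1})$ satisfies $|u_{m_n}|>n\eta_{m_n}$. If the weights have index $a$, it also satisfies $|u_{m_n}|>(1-\varepsilon)(2/a)^nr$.*

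*Proof.* Put $f_n=1+(-1)^nb$, $V_0=r$, and $V_n=|u_{k_n-1}|$ for $n\ge1$. Conditions (b) and (d) imply $u_{k_n}=0$. Together with (a), this gives

$$\begin{aligned}(-1)^nu_k&=V_nP_k-\lambda_nf_nQ_k&&(k_n<k<k_{n+1}),\\(-1)^n\hat u_k&=V_nP_k-\lambda_nf_n(Q_k-1)&&(k_n<k\le k_{n+1}).\end{aligned} \tag{3.3}$$

Here $P,Q$ are formed with $K=k_n$, except that $P_k$ is replaced by $1$ when $n=0$.

We construct nested closed discs $B_n$ of positive radius in the region $\{(r,b):r>2/\varepsilon,\ |b|<1/2\}$. At stage $n$, the times $k_1,\dots,k_n$ and the numbers $\lambda_j,e_j,m_j$ with $j<n$ have been fixed. We require that:

- all conditions with indices less than $n$ hold throughout $B_n$;
- at the center $\xi_n$ of $B_n$, we have $\hat u_{k_n}=0$ and, if the weights have index $a$,

$$(t_{k_n}-1)V_n>(1-\varepsilon)(2/a)^nr. \tag{3.4}$$

*Initial stage.* Take $k_1\ge3$ so large that $\beta_k>0$ for $k\ge k_1$. With $K=0$, put $\xi_1=(\sigma(Q_{k_1}-1),0)$. At this parameter, the terms $u_k=r-\sigma Q_k$ with $k<k_1$ decrease to $V_1=\sigma(q_{k_1}-1)>0$, and $\hat u_{k_1}=0$. For large $k_1$, Lemma 3.1 gives $r>2/\varepsilon$ and (3.4). Take a sufficiently small disc $B_1$ centered at $\xi_1$.

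Now suppose that stage $n$ has been reached, and put $K=k_n$.

*Step 1: varying the parameters without losing the crossing.* By (3.3), each of $V_0,\dots,V_n$ is an affine function of $(r,b)$ on $B_n$, with positive derivative in $r$. The equation $\hat u_K=0$ says that $V_{n-1}$ is a fixed multiple of $f_{n-1}$. It therefore defines a line $\Lambda$ through $\xi_n$, parametrized by $b$.

On $\Lambda\cap B_n$, (3.3) gives $V_n=cf_{n-1}$ for a constant $c>0$. Hence

$$\frac{V_n}{f_n}=c\Big(\frac{1+b}{1-b}\Big)^{(-1)^{n-1}}\qquad\text{on }\Lambda\cap B_n. \tag{3.5}$$

This is a continuous, strictly monotone function of $b$. Let $T>0$ be its value at $\xi_n$.

*Step 2: arranging the next crossing.* By Lemma 3.1(i), $\rho_k=(Q_k-1)/P_k$ satisfies $\rho_k\to\infty$ and $\rho_{k+1}/\rho_k\to1$. For a grid step $\lambda$, let $N(\lambda)$ be the least $N\ge K+3$ with $\lambda\rho_N\ge T$. As $\lambda\to0$, we have $N(\lambda)\to\infty$ and $\lambda\rho_{N(\lambda)}\to T$.

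By (3.5), for small $\lambda$ there is a point $\xi(\lambda)\in\Lambda\cap\operatorname{int}B_n$ at which

$$V_n/f_n=\lambda\rho_{N(\lambda)},$$

and $\xi(\lambda)\to\xi_n$. Use this parameter, with step $\lambda$ from time $K$ on. Then $u_K=0$. Apply Lemma 3.1(iii) with $V=V_n$ and $F=\lambda f_n$. Since $U_k>0$, induction in (3.1) gives $(-1)^nu_k=U_k$ for $K<k<N(\lambda)$. It also gives $\hat u_{N(\lambda)}=0$.

*Step 3: making the excursion long and wide.* At $\xi_n$, we have $V_nP_m\to(t_K-1)V_n>0$. We can therefore fix $m_n>K$, independently of $\lambda$, so that $V_nP_{m_n}$ strictly exceeds the bounds in (e) at $\xi_n$. For the second bound we use (3.4). At $\xi(\lambda)$,

$$|u_{m_n}|=V_nP_{m_n}-\lambda f_nQ_{m_n}$$

once $N(\lambda)>m_n$. So (e) holds for small $\lambda$.

If the weights have index $a$, then (3.2) and Lemma 3.1 give

$$(t_{N(\lambda)}-1)\,|u_{N(\lambda)-1}|\longrightarrow\frac2a\,(t_K-1)V_n(\xi_n).$$

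Thus (3.4) also passes to stage $n+1$ for small $\lambda$. Choose such a grid step $\lambda_n$ satisfying (c), and set $k_{n+1}=N(\lambda_n)$ and $\xi_{n+1}=\xi(\lambda_n)$.

*Step 4: shrinking the disc.* Since $\omega(s)/s\to\infty$ as $s\downarrow0$, every sufficiently small $e_n>0$ satisfies (d). Fix one. At $\xi_{n+1}$, condition (b) holds because $\hat u_K=0$.

With the steps fixed, (a), (b) and (e) for the index $n$ are finitely many strict inequalities between continuous functions of $(r,b)$. They therefore hold on a closed disc $B_{n+1}\subset B_n$ centered at $\xi_{n+1}$.

This completes the induction. Any point of $\bigcap_nB_n$ has the required properties. □

**Theorem 3.1.** *Let $\omega$ be a non-Lipschitz modulus. Fix admissible weights, one of the tests* (V), (G), *and the linesearch parameters. Let $\varepsilon\in(0,1)$ and $0<\eta_k\to0$. There are a problem in $\mathcal P(\omega)$ on $\mathbb R^2$, with $h_2=\|\cdot\|_1$ and a unique minimizer, and a starting point for which Algorithm 1 has the following properties.*

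(i) *$\limsup_k\Delta_k/\eta_k=\infty$.*

(ii) *If the weights have index $2$, as in FISTA, then $\{x_k\}$ does not converge and*
$$\limsup_{k\to\infty}\Delta_k\ge(1-\varepsilon)\Delta_0>0.$$

(iii) *If the weights have index $a<2$, then $\{x_k\}$ and $\{\Delta_k\}$ are unbounded.*

*Proof.* Set $\mu=\delta\sqrt\theta$ for (G) and $\mu=\sqrt\theta$ for (V). Choose $0<\kappa\le\min\{\delta/4,1-\mu\}$ so small that

$$\min\{\delta/\sqrt\theta,\,1-\kappa\}>\delta(1+\kappa),\qquad\int_0^1\min\{s/\sqrt\theta,\,1-\kappa\}\,ds>\frac{(1+\kappa)^2}2. \tag{3.6}$$

This is possible because both inequalities hold at $\kappa=0$. Apply Lemma 3.2 with $\varepsilon/2$ in place of $\varepsilon$. In Steps 1 and 2, $\alpha_k$ denotes the steps prescribed by that lemma.

*Step 1: the second coordinate.* Set $w_{-1}=w_0=1$. For $k_{n-1}<k\le k_n$, define

$$\hat w_k=w_{k-1}+\beta_k(w_{k-1}-w_{k-2}),\qquad w_k=\hat w_k+\alpha_ke_n. \tag{3.7}$$

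Then $w_{k-1}\le\hat w_k<w_k$. By (2.4), the term $\alpha_ke_n$ contributes $\alpha_ke_nt_k$ to the total displacement. Thus (d) gives $w_k\uparrow w_\infty\le2$.

Put

$$c_n=\hat w_{k_n},\qquad L_n=\mu/\lambda_n,\qquad \ell_n=(e_n-e_{n+1})/L_n.$$

Since $w_{k_n-1}-w_{k_n-2}\ge\lambda_{n-1}e_n$, condition (c) yields

$$\hat w_{k_n+1}-c_n\ge\beta_{k_n+1}\beta_{k_n}\lambda_{n-1}e_n\ge e_n/L_n>\ell_n. \tag{3.8}$$

The intervals $[c_n,c_n+\ell_n]$ are therefore disjoint, occur in increasing order, and accumulate only at $w_\infty$.

*Step 2: the objective.* Define

$$\psi(w)=\sum_{n\ge1}\min\{e_n-e_{n+1},\ L_n(c_n+\ell_n-w)_+\}.$$

This function is nonincreasing, positive for $w<w_\infty$, and zero for $w\ge w_\infty$. Over a distance $s$, its $n$-th term changes by at most $\min\{e_n,L_ns\}$. By (d) and the concavity and monotonicity of $\omega$, this is at most $2^{-n-1}\omega(s)$.

Define $\varphi$ by $\varphi(w_\infty)=0$ and $\varphi'(w)=\psi(2w_\infty-w)-\psi(w)$. Then $\varphi$ is convex, with unique minimizer $w_\infty$. Its derivative has modulus $\omega$ and satisfies $|\varphi'|\le e_1\le\kappa$. By (3.8),

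$$\varphi'(\hat w_k)=-e_n\qquad(k_{n-1}<k\le k_n). \tag{3.9}$$

Moreover, for $s\ge0$,

$$\varphi'(c_n+s)-\varphi'(c_n)\ge\min\{L_ns,(1-\kappa)e_n\}, \tag{3.10}$$

with equality when $L_ns\le(1-\kappa)e_n$. Now set

$$h_1(u,w)=bu+\varphi(w)-w,\qquad h_2(u,w)=|u|+|w|,\qquad x_0=(r,1).$$

This problem belongs to $\mathcal P(\omega)$. Its unique minimizer is $(0,w_\infty)$, and $h^*=0$.

*Step 3: the linesearch returns the prescribed steps.* We show by induction that Algorithm 1 produces these steps and the points $x_k=(u_k,w_k)$. Suppose that this holds before time $k$, where $k_{n-1}<k\le k_n$. Then $y_k=(\hat u_k,\hat w_k)$. For a trial step $\alpha$, the first coordinate of $x=FB_\alpha(y_k)$ is given by the formula in (3.1). By (3.9) and $\hat w_k\ge1$, its second coordinate is $\hat w_k+\alpha e_n$.

If $k<k_n$, the first trial is $\alpha=\lambda_{n-1}$. By (a), its first coordinate moves by at least $\alpha/2$. The gradient changes by at most $2\kappa\le\delta/2$. Hence (G), and therefore (V), holds.

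If $k=k_n$, consider a grid step $\alpha\ge\lambda_n$. By (b), the first coordinate of $x$ is zero, and

$$\alpha e_n\le\|x-y_k\|\le(1+\kappa)\alpha e_n. \tag{3.11}$$

For $\alpha=\lambda_n$, the gradient changes by exactly $\mu e_n$, and $D(x,y_k)=\mu\alpha e_n^2/2$. The chosen test accepts this step.

For $\alpha>\lambda_n$, we have $\alpha L_n\ge\mu/\theta$. By (3.10),

$$\|\nabla h_1(x)-\nabla h_1(y_k)\|\ge e_n\min\{\mu/\theta,1-\kappa\},$$

$$D(x,y_k)\ge\alpha e_n^2\int_0^1\min\{\mu s/\theta,1-\kappa\}\,ds.$$

By (3.6) and (3.11), the chosen test rejects this step. So the linesearch returns exactly $\lambda_n$.

*Step 4: conclusion.* Since $\Delta_k\ge|u_k|/2$, assertions (i) and (iii) follow from (e).

Suppose that the index is $2$. For even $n$, conditions (a) and (e) give $\Delta_{m_n}\ge(1-\varepsilon/2)(1+b)r$. Since $\varphi(1)\le1$ and $r>4/\varepsilon$,

$$0<\Delta_0\le(1+b)r+1\le(1+\varepsilon/2)(1+b)r.$$

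This proves the inequality in (ii). The iterates do not converge, because $u_{k_n}=0$ for all $n\ge1$ while $|u_{m_n}|>r/2$. □

For example, take $\omega(s)=s(1+\log(1/s))$ for $0<s\le1$ and $\omega(s)=1$ for $s\ge1$. FISTA can then fail although $\nabla h_1$ is Hölder continuous with every exponent below one. Choosing the starting point at random does not always avoid the failure.

**Corollary 3.1.** *Let $\omega$ be non-Lipschitz, use (1.3) with $a=2$, and fix the linesearch. There is a problem in $\mathcal P(\omega)$ on $\mathbb R^2$, with $h_2$ Lipschitz, for which $\limsup_k\Delta_k>0$ from a nonempty open set of starting points.*

*Proof.* Apply Theorem 3.1 to the shifted weights $\{\beta_{k+1}\}_{k\ge1}$, and write $\bar x=(r,1)$ for its starting point. This run is bounded, because the proof of (2.3) does not use $t_1=1$. All its trial points have bounded first coordinates and second coordinates at least $1+\sigma e_1$. For small $c>0$, they therefore lie in

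$$C=\{(u,w):w-1\ge c|u-r|\},$$

as does the minimizer. Adding $\operatorname{dist}(\cdot,C)$ to $h_2$ changes neither this run nor the minimizer.

Let $n$ be a normal vector to $C$ at $\bar x$ with $\|n\|\le1$, and put

$$x_0=\bar x+\sigma\big[(1+b,-e_1)+n\big].$$

These points form a set with nonempty interior. They lie in the half-plane $w\le1$, where $h_1$ is affine. For the modified problem, $FB_\sigma(x_0)=\bar x$, and $\sigma$ is accepted. Since $\beta_2=0$, the algorithm then follows the shifted run. □

We next show that the failure at $a=2$ needs the term $h_2$, and that any larger value of $a$ restores convergence of the iterates.

**Theorem 3.2.** *Assume* (AI), (AII) *and $X^*\ne\emptyset$, and use (1.3) with $a\ge2$. Suppose that at least one of the following holds:*

(i) *$a>2$;*

(ii) *$h_2=0$;*

(iii) *$\nabla h_1$ is Lipschitz.*

*Then Algorithm 1 converges weakly to a point of $X^*$. If $h_2$ is uniformly continuous on bounded subsets of its domain, then also $\Delta_k\to0$.*

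*Proof.* Fix $x^*\in X^*$. By Lemma 2.3, we may assume that $R=\|x_0-x^*\|>0$. We first prove the assertion about the values and show that all weak cluster points belong to $X^*$.

If $\inf_k\alpha_k>0$, both claims follow from Lemma 2.3. This covers (iii), since all steps $\alpha\le\delta/L$ are accepted when $\nabla h_1$ is $L$-Lipschitz.

Suppose that $\alpha_k\to0$. By Lemma 2.2, $\Delta_k\to0$ along the indices at which the step is reduced. Fix $\varepsilon>0$. The set $I=\{k\ge1:\Delta_k\le\varepsilon\}$ is then infinite. We claim that, for consecutive elements $i<j$ of $I$,

$$\max_{i\le k\le j}\operatorname{dist}(x_k,[x_i,x_j])\longrightarrow0\qquad(i\to\infty). \tag{3.12}$$

*Case* (i). By (2.3),

$$\sum_{k\ge2}\alpha_{k-1}t_k\Delta_{k-1}<\infty. \tag{3.13}$$

Following [8, 3], put $v_k=x_k-x_{k-1}$ and $W_k=t_k^2(2\alpha_k\Delta_k+\|v_k\|^2)$. Apply (2.1) with $p=x_{k-1}$ and multiply by $t_k^2$. Since $t_k^2-t_{k-1}^2\le t_k$, we obtain

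$$W_k+t_{k-1}\|v_{k-1}\|^2\le W_{k-1}+2\alpha_{k-1}t_k\Delta_{k-1}.$$

By (3.13), $W_k$ converges and $\sum_kW_k/t_k<\infty$. As $\sum_k1/t_k=\infty$, it follows that $W_k\to0$.

For $i<k\le j$, we have $\Delta_i\le\Delta_{k-1}$. Also $E_i(x_i)\le W_i$. Summing (2.3) with $p=x_i$ therefore gives

$$\|z_k-x_i\|^2\le W_i+2\sum_{l>i}\alpha_lt_l\Delta_{l-1}\qquad(i<k\le j).$$

The right side tends to zero. By (2.2), the same bound holds for $\|x_k-x_i\|^2$, proving (3.12).

*Case* (ii). The gradient is bounded on the ball containing the iterates, and $\|y_k-x_{k-1}\|\le2R/t_k\to0$. Let $J=\{k\ge2:\Delta_{k-1}>\varepsilon\}$. For large $k\in J$, we have $h(y_k)-h^*\ge\varepsilon/2$, and hence $\|\nabla h_1(y_k)\|\ge g:=\varepsilon/(2R)$.

Choose $s>0$ with $\omega(s)\le g/2$. The nonnegative function $D(\cdot,y_k)$ has gradient $-\nabla h_1(y_k)$ at $x^*$. Evaluating it at distance $s$ from $x^*$ in the direction of $\nabla h_1(y_k)$ gives

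$$0\le D(x^*,y_k)-sg+s\omega(s).$$

Thus $D(x^*,y_k)\ge sg/2$, and (2.3) yields $\sum_{k\in J}\alpha_kt_k<\infty$. Since $z_k-z_{k-1}=-\alpha_kt_k\nabla h_1(y_k)$,

$$\tau_i:=\sum_{k\in J,\ k>i}\|z_k-z_{k-1}\|\longrightarrow0.$$

For $i<k\le j$, we have $\|z_k-z_{i+1}\|\le\tau_i$. By (2.2), $x_k$ is within distance $\tau_i$ of

$$x_k'=z_{i+1}+\prod_{l=i+1}^k\Big(1-\frac1{t_l}\Big)(x_i-z_{i+1}).$$

The point $x_k'$ lies on $[x_i,x_j']$. Hence the maximum in (3.12) is at most $2\tau_i$, proving the claim in this case too.

The segments $[x_i,x_j]$ are uniformly bounded and lie in the closed convex set $\{h\le h^*+\varepsilon\}$. By (3.12), this set contains every weak cluster point. Under the additional continuity assumption, (3.12) also gives $\limsup_k\Delta_k\le\varepsilon$. Since $\varepsilon$ is arbitrary, both initial claims follow.

We finish with the argument of [9, 6]. For $p,p'\in X^*$, both $E_k(p)$ and $E_k(p')$ converge, so $\langle z_k,p-p'\rangle$ converges. By (2.2) and $\sum_k1/t_k=\infty$, so does $\langle x_k,p-p'\rangle$. Taking $p,p'$ to be weak cluster points shows that $p=p'$. The bounded sequence $\{x_k\}$ therefore converges weakly. □

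Theorems 3.1 and 3.2 give two exact thresholds.

**Corollary 3.2.** *Consider Algorithm 1 with a rule from (1.3) and either test.*

(i) *For $a=2$, it converges weakly to a minimizer on every problem in $\mathcal P(\omega)$, from every starting point, if and only if $\omega$ is Lipschitz.*

(ii) *For non-Lipschitz $\omega$, it has this property if and only if $a>2$.*

Despite Theorem 3.1, acceleration survives for the best iterate.

**Theorem 3.3.** *Let $\omega$ be any modulus.*

(i) *Consider a problem in $\mathcal P(\omega)$ with $R=\operatorname{dist}(x_0,X^*)>0$. Put $T_k=t_k^2$ for (1.3) with $a\ge2$, and $T_k=k$ for $\beta_k\equiv0$. Then Algorithm 1 satisfies*

$$\min_{1\le i\le k}\Delta_i\le\max\Big\{\frac{R^2}{2\sigma T_k},\ \frac R{\delta\theta}\,\omega\Big(\frac R{2T_k}\Big)\Big\}. \tag{3.14}$$

*For $\beta_k\equiv0$, the left side equals $\Delta_k$, and the bound also holds if every linesearch starts from $\sigma$.*

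(ii) *For every $R>0$ and $N\ge1$, there are a problem in $\mathcal P(\omega)$ on $\mathbb R$, with $h_2=0$, and a starting point at distance $R$ from $X^*$ such that Algorithm 1, with any weights in $[0,1]$, satisfies*

$$\min_{1\le i\le N}\Delta_i\ge\frac R8\,\omega\Big(\frac R{16N^2}\Big).$$

*For $\beta_k\equiv0$, there is such a problem with $N$ in place of $N^2$.*

*Proof.* (i) Let $x^*=P_{X^*}x_0$. For $\beta_k\equiv0$, inequality (2.1) shows that $\Delta_k$ and $\|x_k-x^*\|$ are nonincreasing and that $2\Delta_k\sum_{i=1}^k\alpha_i\le R^2$. This does not require monotone steps. Together with Lemma 2.3, we obtain in all cases

$$\|y_i-x^*\|\le R,\qquad\Delta_k\le\frac{R^2}{2T_k\min_{i\le k}\alpha_i}.$$

Put $s=R/(2T_k)$. If $\alpha_i\ge\min\{\sigma,\delta\theta s/\omega(s)\}$ for all $i\le k$, this proves (3.14). Otherwise, at the first index violating that inequality, the step $\alpha_i/\theta$ was rejected. Lemma 2.2 then gives $\Delta_i\le R\omega(s)/(\delta\theta)$.

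(ii) Put $\ell=R/(16N^2)$ and $e=\omega(\ell)$. Let $h_1'$ interpolate linearly the values $-e,-e/4,-e/4,0$ at $0,\ell,R-\ell,R$, and be constant on each side of $[0,R]$. Over a distance $s$, it changes by at most $e\min\{1,s/\ell\}\le\omega(s)$. Here $X^*=[R,\infty)$, and we take $x_0=0$.

If $\alpha e\ge4\ell$, then

$$D(\alpha e,0)\ge\tfrac34e(\alpha e-\ell)\ge\tfrac9{16}\alpha e^2,$$

so $\alpha$ is rejected at the first iteration. Hence $\alpha_ke<4\ell$ for all $k\ge1$. It follows that $|x_k-x_{k-1}|\le4\ell k$, and so $x_k\le R/4$ for $k\le N$. Therefore

$$\Delta_k\ge\frac e4\Big(R-\ell-\frac R4\Big)\ge\frac{eR}8.$$

Without inertia, each displacement is at most $4\ell$, so the same proof works with $\ell=R/(16N)$. □

Since $\omega(Cs)\le C\omega(s)$ for $C\ge1$, these bounds match up to factors independent of $k$.

## 4. Applications

### 4.1. Two-step linesearches

Linesearch(3) of [16, 17] forms $x'=FB_\alpha(y)$ and $x=FB_\alpha(x')$. For $\delta\in(0,1/8)$, it accepts $\alpha$ if

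$$\frac\alpha2\big(\|\nabla h_1(x')-\nabla h_1(y)\|+\|\nabla h_1(x)-\nabla h_1(x')\|\big)\le\delta\big(\|x'-y\|+\|x-x'\|\big). \tag{4.1}$$

The second forward-backward step does not prevent the failure.

**Proposition 4.1.** *Theorem 3.1 remains true if Algorithm 1 uses the test (4.1) and the update $x_k=FB_{\alpha_k}(FB_{\alpha_k}(y_k))$.*

*Proof.* Two proximal steps of size $\alpha$ for $|u|+bu$ equal one of size $2\alpha$. Apply Lemma 3.2 with $2\sigma$ in place of $\sigma$, with $\mu=4\delta\sqrt\theta$, and with $\kappa\le\delta/4$ so small that $1+2\kappa<\theta^{-1/2}$. The actual steps will be $\lambda_n/2$.

In (3.7), replace the added term at $k=k_n$ by $(1-\mu/4)\lambda_ne_n$. The bound on $w_\infty$ and (3.8) remain valid. Define the objective as before.

Away from the crossings, the left side of (4.1) is at most $2\kappa\alpha$ and the right side is at least $\delta\alpha$. So the first trial is accepted.

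At $k=k_n$ with $\alpha=\lambda_n/2$, both trial points have second coordinate in $[c_n,c_n+\ell_n]$. The total displacement of that coordinate is $(1-\mu/4)\lambda_ne_n$. The test holds because $\alpha L_n/2=\delta\sqrt\theta$.

Now take a larger grid step $\alpha$. Let $g$ be the value of $|\varphi'|$ at the second coordinate of $x'$, and let $S$ be the sum of the two gradient differences in (4.1). The right side of (4.1) is at most $\delta\alpha((1+2\kappa)e_n+g)$. There are two cases.

- If both second coordinates lie in $[c_n,c_n+\ell_n]$, the left side is at least $\delta\theta^{-1/2}\alpha(e_n+g)$.
- Otherwise, $S\ge(1-\kappa)e_n$ and $g\le e_n+S$. The right side is then at most $4\delta\alpha S<\alpha S/2$.

The step is rejected in both cases. The algorithm therefore follows the prescribed trajectory, and Step 4 of the proof of Theorem 3.1 applies. □

### 4.2. Hölder gradients

Suppose that $\nabla h_1$ is $\nu$-Hölder, with $0<\nu<1$. An example is the $\ell_1$-regularized regression model of [17, Section 4] with its squared residuals replaced by absolute residuals to the power $1+\nu$. For that model, Theorems 3.2 and 3.3 show that Algorithm 1 with $a>2$ converges and has best-iterate error $O(k^{-2\nu})$, without knowledge of $\nu$.

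Without inertia, Theorem 3.3 gives $O(k^{-\nu})$, an order known for other step size rules [7, 13]. Bello Cruz and Nghia [5, Section 4.1] discuss whether their $1/k$ estimates persist when the steps are not bounded below. Their method starts each linesearch from $\sigma$. We show that the exponent $\nu$ cannot be improved for that method, even on a fixed problem.

**Proposition 4.2.** *Let $0<\nu<1$ and $\nu'>\nu$, and fix $\sigma,\theta,\delta$. Consider $x_k=FB_{\alpha_k}(x_{k-1})$, where $\alpha_k$ is the largest step in $\{\sigma\theta^i:i\ge0\}$ satisfying* (G). *There are a problem on $\mathbb R^2$, with $\nabla h_1$ $\nu$-Hölder and $h_2$ Lipschitz, and a starting point such that $\inf_{k\ge1}k^{\nu'}\Delta_k>0$.*

*Proof.* Put $c=(1+\nu')/(1+\nu)>1$ and $\gamma_k=k^{-c\nu}$. Let $\alpha_k$ be the largest grid step not exceeding $\sigma k^{-c(1-\nu)}$. Define

$$G_k=\sqrt{\delta^{-2}(\gamma_k+\gamma_{k+1})^2-\gamma_k^2},\qquad u_k=\sum_{j>k}\alpha_jG_j,\qquad w_k=\sum_{j>k}(-1)^j\alpha_j\gamma_j.$$

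The sequence $G_k$ is decreasing and comparable to $\gamma_k$, so both series converge absolutely. The points $w_k$ alternate in sign, and each parity tends strictly monotonically to zero.

Let $\zeta$ interpolate the values $\zeta(w_{k-1})=(-1)^k\gamma_k$ linearly between neighboring nodes, with $\zeta(0)=0$. Extend it beyond the extreme nodes by bounded, strictly increasing Lipschitz pieces. Since $\{\gamma_k\}$ is a convex sequence, the slope of $\zeta$ between $w_{k-1}$ and $w_{k+1}$ satisfies

$$\frac{\gamma_k-\gamma_{k+2}}{\alpha_k\gamma_k-\alpha_{k+1}\gamma_{k+1}}\le\frac2{\alpha_k}\le\frac2{\sigma\theta}\,|\zeta|^{1-1/\nu}.$$

Thus $\operatorname{sign}(\zeta)|\zeta|^{1/\nu}$ is Lipschitz, and $\zeta$ is $\nu$-Hölder.

Let $\chi$ be the even convex function with $\chi(0)=0$, slope $G_k$ on $[u_k,u_{k-1}]$, and slope $G_1$ beyond $u_0$. Set

$$h_1(u,w)=\int_0^w\zeta(s)\,ds,\qquad h_2(u,w)=\chi(u).$$

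The minimizer is the origin. The points $x_k=(u_k,w_k)$ satisfy $x_k=FB_{\alpha_k}(x_{k-1})$, and (G) holds with equality by the definition of $G_k$.

Divide (G) by $\alpha$. The left side is strictly increasing in $\alpha$, since $\zeta$ is strictly increasing. The right side is nonincreasing by Lemma 2.1(i). So every larger step is rejected, and $\{x_k\}$ is the sequence generated by the method. Finally,

$$\Delta_k\ge\chi(u_k)=\sum_{j>k}\alpha_jG_j^2\ge\sigma\theta\sum_{j>k}j^{-1-\nu'},$$

which proves the result. □

## 5. Conclusions

With standard backtracking, FISTA converges on the whole class $\mathcal P(\omega)$ exactly when $\omega$ is Lipschitz. For every weaker modulus, it can fail on an $\ell_1$-regularized problem in the plane. The failure occurs for the value test, the gradient test and the two-step test alike.

For the two one-step tests, small changes give guarantees under (AI) and (AII) alone. Weights $(k-1)/(k+a)$ with $a>2$ give weak convergence with no truncation of the inertia and no lower bound on the steps. Reporting the best iterate gives the worst-case order $\omega(k^{-2})$, which no other weights in $[0,1]$ can improve within Algorithm 1.
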